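# Error Distributions for Which Efficiency Requires Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane showed that, for smooth errors with positive statistical curvature, adapting a regression design to ancillary statistics is asymptotically more efficient than any fixed design. This work examines how far the assumptions on the errors can be relaxed. The error distribution is known, the design region is finite, and designs are compared by exact minimax mean square error, each with its best estimate. First, a single experiment with six observations is constructed in which adaptation strictly improves on all fixed designs for every non-normal error distribution with finite positive variance. For normal errors no improvement is possible in any model. Second, the treatment model is classified for errors with a square integrable density and a finite absolute moment of some positive order. Exactly three families admit no improvement at any sample size: the normal, the log-gamma and the exponential. All others admit an improvement at infinitely many sample sizes. Third, if the Fisher information is also finite, then outside these families the improvement holds in every model with at least two parameters, at every sufficiently large sample size.

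## 1. Introduction

Two samples of the same size from a location family need not locate the parameter equally well. Let $\varepsilon_1,\ldots,\varepsilon_m$ be independent errors with density $f$, and let $\mathcal A_m$ be the $\sigma$-algebra generated by their differences, the *configuration*. By Fisher's conditional distribution [5],

$$V_m=\operatorname{Var}[\varepsilon_1\mid\mathcal A_m]\quad\text{is the variance of the density proportional to}\quad t\mapsto\prod_{j=1}^m f(\varepsilon_j+t).\tag{1}$$

This is the conditional mean square error (MSE) of Pitman's estimate [15]. For smooth $f$ it is approximately the inverse of the observed Fisher information, whose fluctuations are measured by the statistical curvature $\gamma$ [2, 3].

Lane [10] used these fluctuations to design experiments. His assumptions include five derivatives of $\log f$, positive curvature, and an optimal design with more than one support point. His adaptive design is then asymptotically more efficient than any fixed design for the conditional MSE of the maximum likelihood estimate. This does not settle what happens when $\gamma=0$, or when $\gamma$ is undefined, as it is for uniform, Laplace and exponential errors. The objective of this work is to identify the error distributions for which adaptation helps.

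### 1.1 The Model

The responses are

$$y_j=\beta^Tx(j)+\varepsilon_j,\qquad j=1,\ldots,n,$$

where $\beta\in\mathbb R^p$ and each $x(j)$ belongs to a finite set $\mathcal X$ that spans $\mathbb R^p$. The errors are independent with a known common distribution. The loss of an estimate $\tilde\beta$ is

$$\|\tilde\beta-\beta\|^2=(\tilde\beta-\beta)^TL(\tilde\beta-\beta),$$

with $L$ positive definite. After a linear change of parameters this is the $A$-criterion. A *model* is a pair $(\mathcal X,L)$. It is *saturated* if $\mathcal X$ has exactly $p$ points. In the *treatment model*, $\mathcal X$ is the standard basis and $L$ is the identity.

### 1.2 Optimal Design

In an *adaptive design*, $x(j)$ is a measurable function of $y_1,\ldots,y_{j-1}$ and an independent randomizer $U$. In a *fixed design* it is a function of $U$ alone. Define

$$R_n^*=\inf_{\text{fixed},\ \tilde\beta}\ \sup_\beta E_\beta\|\tilde\beta-\beta\|^2,\qquad \check R_n=\inf_{\text{adaptive},\ \tilde\beta}\ \sup_\beta E_\beta\|\tilde\beta-\beta\|^2 .$$

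Adaptation is said to *help* if $\check R_n<R_n^*$. Both sides use the best estimate, so any improvement is due to the design.

### 1.3 Adaptive Designs

Designs driven by observed information or ancillary statistics were developed in [10, 11, 12, 13]. The broadest of these results [13] improves a variance lower bound at second order, relative to any design specified in advance. It also requires a smooth log density, and its gain is governed by $\gamma$. In [10], the benefit in unconditional MSE is seen in simulations but is not proved.

That adaptation does not help in Gaussian linear estimation is classical; see [9, 16] for results of this kind. For other objectives, such as selecting the best treatment, it can help with normal errors [7].

The main results below are a converse to the Gaussian fact (Theorem 4.1), a classification for the treatment model (Theorem 4.2), and a large sample result requiring only one derivative (Theorem 4.4).

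### 1.4 Characterizations of Distributions

The normal and log-gamma distributions generate the only location families that are one-parameter exponential families [1, 4]. For exponential errors the sample minimum is sufficient. Theorem 2.2 recovers these three families from a much weaker property than sufficiency, namely that $V_m$ is nonrandom, and it assumes no continuity or positivity of $f$.

Two ingredients come from the theory of characterizations [8]. One is the recovery of a distribution, up to translation, from the laws of its configurations. The other is Lukacs's argument [14] concerning the regression of the sample variance on the sample mean. Both are proved where they are used.

## 2. Conditioning and Mean Square Error

### 2.1 A Lower Bound for Adaptive Designs

Let $X$ be an $n\times p$ design matrix with rows in $\mathcal X$. Let $A$ be the residual vector, the projection of $\varepsilon$ orthogonal to the columns of $X$. It is observable and ancillary. If $X$ has rank $p$, write $\varepsilon=A+Xe$, so that $e$ is the least squares error. Let $Q_A$ be the conditional distribution of $e$ given $A$, and put

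$$W(X)=\tfrac12\iint\|e-e'\|^2\,Q_A(de)\,Q_A(de').$$

When finite, $W(X)$ is the conditional MSE of the *Pitman estimate*, which is the least squares estimate minus the mean of $Q_A$. If the rank is less than $p$, put $W(X)=\infty$.

**Theorem 2.1.** *For every model, sample size and error distribution,*

$$E\Big[\min_X W(X)\Big]\le\check R_n\le R_n^*=\min_X E[W(X)].$$

The final equality is the classical minimax property of the Pitman estimate [6, 9], and the first inequality follows from the same diffuse prior argument. All proofs are collected in Section 7.

In particular, adaptation cannot help if every $W(X)$ is nonrandom. This holds for normal errors, because $e$ and $A$ are then independent.

### 2.2 Constant Conditional Mean Square Error

Consider a saturated model with $n_i$ observations at $x_i$. The residual is equivalent to the $p$ separate configurations, and the mean errors at the $p$ points are conditionally independent. Therefore

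$$W(X)=\sum_{i=1}^p c_iV^{(i)}_{n_i}.\tag{2}$$

Here the $V^{(i)}$ are independent copies of the sequence (1), and $V_0=\infty$. The $c_i>0$ are the diagonal entries of the loss matrix in the coordinates $\beta^Tx_i$.

Call an error distribution *exceptional* if, after a transformation $\varepsilon\mapsto a+b\varepsilon$ with $b\ne0$, it appears in the following table. The last column follows from (1).

| Family | Density, up to a constant | $V_m$ |
|---|---|---|
| Normal | $\exp(-y^2/2)$ | $1/m$ |
| Log-gamma, $\alpha>0$ | $\exp(\alpha y-e^y)$ | $(\log\Gamma)''(m\alpha)$ |
| Exponential | $e^{-y}1\{y>0\}$ | $1/m^2$ |

**Theorem 2.2.** *Suppose the errors have a square integrable density and $E|\varepsilon_1|^\delta<\infty$ for some $\delta>0$. If $V_m$ is almost surely constant for infinitely many $m$, then the distribution is exceptional.*

For every other such distribution, then, the configuration affects the conditional MSE at all large sample sizes.

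## 3. Adaptive Design

All improvements in this work are obtained with two runs. As in [10], the design responds only to ancillary information. The exact conditional MSE takes the place of the observed information, which need not exist.

**Algorithm 1.**

1. Choose full rank designs $X_1,\ldots,X_K$ of size $n$, with $E[W(X_k)]<\infty$, that share a first run $X_0$.
2. Observe the first run and compute its residual vector $A_0$.
3. Complete a design $X_k$ that minimizes $E[W(X_k)\mid A_0]$, and report its Pitman estimate.

For each $k$, the vector $A_0$ is a function of the residual of $X_k$. Conditioning on that residual shows that the MSE of Algorithm 1, at every $\beta$, is

$$E\Big[\min_k E[W(X_k)\mid A_0]\Big].\tag{3}$$

Thus adaptation helps if $X_1$ is an optimal fixed design and another completion is conditionally better with positive probability.

## 4. Efficiency of Adaptive Designs

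### 4.1 One Experiment for All Error Distributions

Consider seven design points whose mean responses are restricted only by

$$\eta_1+\eta_2+\eta_3+\eta_4=0,\qquad \eta_4=\eta_5+\eta_6+\eta_7.\tag{4}$$

This is a linear model with $\beta=(\eta_1,\eta_2,\eta_5,\eta_6,\eta_7)^T$. It could describe four angles with a known total, one of which is divided into three parts. Writing $d_i$ for the estimation error in $\eta_i$, take the positive definite loss

$$27(d_1^2+d_2^2+d_3^2+d_4^2)+4d_5^2+8d_6^2+7d_6d_7+8d_7^2.\tag{5}$$

**Theorem 4.1.** *Let the errors have any distribution with variance $\sigma^2\in(0,\infty)$. Put $S=\varepsilon_1+\cdots+\varepsilon_4$ and $h(S)=E[(\varepsilon_1-\varepsilon_2)^2/2\mid S]$. In the model (4)–(5),*

$$R_6^*=108\sigma^2,\qquad \check R_6\le108\sigma^2-\tfrac32E\big|h(S)-\sigma^2\big|.$$

*Moreover, $\check R_6<R_6^*$ if and only if the errors are not normal.*

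The design is simple. Observe once at each of points 1 to 4, and note that the sum of the responses is $S$. If $h(S)>\sigma^2$, finish at points 6 and 7. Otherwise finish at points 5 and 6. The estimate is ordinary least squares, after the known error mean is subtracted.

Neither the model nor the sample size depends on the error distribution, which may be discrete or singular. Log-gamma errors are included, although they are smooth and have $\gamma=0$. Positive curvature is therefore not necessary for adaptation to help. The useful ancillary here is $S$, which compares different design points and is not part of the configuration matrix of [10].

### 4.2 The Treatment Model

A saturated model has no such comparison, and the class of errors for which fixed designs suffice is larger.

**Theorem 4.2.** *Suppose the errors have a square integrable density and $E|\varepsilon_1|^\delta<\infty$ for some $\delta>0$.*

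1. *If the distribution is exceptional, then $\check R_n=R_n^*$ in every saturated model and for every $n$.*
2. *Otherwise, in the treatment model with any $p\ge2$, $\check R_n<R_n^*$ for infinitely many $n$.*

The first part covers all adaptive designs, including those that use estimates of $\beta$. Exceptional distributions have finite variance, so Theorems 2.1, 4.1 and 4.2 combine as follows.

**Corollary 4.3.** *Suppose the errors have finite positive variance, or satisfy the assumptions of Theorem 4.2. Then $\check R_n=R_n^*$ for every model and every $n$ if and only if the errors are normal.*

### 4.3 General Linear Models

**Theorem 4.4.** *Suppose the errors have an absolutely continuous density with finite Fisher information, and $E|\varepsilon_1|^\delta<\infty$ for some $\delta>0$. If they are neither normal nor log-gamma, then in every model with $p\ge2$, $\check R_n<R_n^*$ for all sufficiently large $n$. It suffices to choose the last observation adaptively.*

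This gives the qualitative conclusion of [10] for unconditional minimax MSE, with one derivative in place of five. By Theorem 4.2, neither of the two excluded families can be added.

## 5. Illustrative Examples

*Uniform errors.* Take two treatments, $n=5$ and errors uniform on $(0,1)$. The density in (1) is uniform on an interval of length $T$, so $V_m=T^2/12$ and $E[V_m]=1/\{2(m+1)(m+2)\}$. Hence $R_5^*=1/24+1/40=1/15$.

A further observation lowers the expected conditional MSE by $T^3/24$. After two observations, $T$ has density $2t$ on $(0,1)$. Giving the fifth observation to the treatment with the larger $T$ yields MSE $1/12-1/42=5/84$, a relative efficiency of $1.12$.

*Exponential errors.* Adaptation never helps in the treatment model. In the model (4)–(5), standard exponential errors give $h(S)=S^2/20$. The improvement is $3e^{-s}(s^4/24+s^5/120)$ with $s=\sqrt{20}$, about one percent of $R_6^*$.

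*Cauchy and Laplace errors.* Both satisfy Theorem 4.4. The first has no mean, and the second has no observed information in the usual sense.

*Geometric errors.* The sample minimum is independent of the configuration, so $V_m$ is constant. By Theorem 2.1 and (2), adaptation never helps in a saturated model. The requirement of a density in Theorem 4.2 therefore cannot be dropped.

## 6. Discussion

Under the assumptions above, the normal is the only error distribution for which fixed designs always suffice. In the treatment model it is joined by the log-gamma and the exponential, and by no others.

These results identify when an improvement exists. Theorems 4.2 and 4.4 do not give its size, whereas [10] gives an expansion under stronger assumptions. That paper also treats compact design regions, smooth concave criteria and the maximum likelihood estimate, none of which is addressed here. Two questions remain open: whether part 2 of Theorem 4.2 holds for all large $n$, and whether it holds for densities that are not square integrable.

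## 7. Technical Details

### 7.1 Technical Conditions

This subsection records consequences of the assumptions $f\in L^2$ and $E|\varepsilon_1|^\delta<\infty$. The symbols $c$ and $C$ denote positive constants that may change from line to line.

Put $v_m=E[V_m]$. By (1), $v_m>0$. For a large odd $m_0$, the median of $m_0$ errors has finite variance, since its two-sided tail is at most $2^{m_0}P(|\varepsilon_1|>t)^{m_0/2}$. The average of $\lfloor m/m_0\rfloor$ disjoint block medians differs from $\varepsilon_1$ by an $\mathcal A_m$-measurable quantity. Hence

$$0<v_m\le C/m,\qquad m\ge m_0.\tag{6}$$

For real $u$ define

$$g_u(y)=f(y-u/2)f(y+u/2),\qquad r(u)=\int g_u .$$

The map $u\mapsto g_u$ is even and continuous into $L^1$. The function $r$ is bounded and integrates to one. Where $r(u)>0$, let $\varphi_u$ be the characteristic function of $g_u/r(u)$.

For $\xi\in\mathbb R^k$ with $\sum\xi_j=0$, call the real or imaginary part of $\exp(i\xi^Tz)-\prod_j\varphi_0(\xi_j)$ a *test function* $H(z)$. It is bounded, and is unchanged when a constant is added to all $z_j$. Put

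$$B(u)=\int H(z)\prod_{j=1}^kg_u(z_j)\,dz .$$

Then $B$ is even and continuous, $B(0)=0$, and $|B|\le2r^k$. Where $r(u)>0$, it is the real or imaginary part of

$$r(u)^k\Big\{\prod_j\varphi_u(\xi_j)-\prod_j\varphi_0(\xi_j)\Big\}.\tag{7}$$

### 7.2 Proof of Theorem 2.1

The Pitman estimate gives $R_n^*\le\min_XE[W(X)]$, and clearly $\check R_n\le R_n^*$.

For the lower bounds, let $\beta=tb$, where $b$ is uniform on the open unit ball $\mathbb B$ and independent of $(\varepsilon,U)$. For each $X$, a $\sigma$-algebra $\mathcal G_X$ containing $\sigma(U,X\beta+\varepsilon)$ is specified below. Let $W_t(X)$ be the least conditional expected loss given $\mathcal G_X$.

If $X$ has full rank, take $\mathcal G_X=\sigma(U,A,\beta+e)$. The conditional distribution of $e$ is $Q_A$, restricted to the observed set $e+t(b-\mathbb B)$ and normalized. These sets increase to $\mathbb R^p$ as $t\to\infty$. Monotone convergence, in the double integral and in the normalizing constant, gives $W_t(X)\to W(X)$ almost surely.

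Otherwise choose $z\ne0$ with $Xz=0$. Let $\mathcal G_X$ be generated by $U$, $\varepsilon$ and the projection of $\beta$ orthogonal to $z$. Then $\beta$ is conditionally uniform on a chord with length proportional to $t$, so $W_t(X)\to\infty=W(X)$.

Now fix any design and estimate, and let $E_X$ be the event that the design produces $X$. This event is determined by $(U,X\beta+\varepsilon)$, and so is the estimate on this event. The maximum risk is therefore at least

$$\sum_XE[1_{E_X}W_t(X)].$$

This sum is at least $E[\min_XW_t(X)]$. For a fixed design, $E_X$ depends only on $U$, and the sum is at least $\min_XE[W_t(X)]$. There are finitely many $X$, so Fatou's lemma gives both lower bounds. $\square$

### 7.3 Proof of Theorem 2.2

**Step 1: an identity for two conditional draws.** Suppose $m\ge m_0$ and $V_m=v_m$ almost surely. Write $z_j=a_j+t$ with $a_1=0$, and put $\pi_a(t)=\prod_jf(a_j+t)$. The configuration has density $\int\pi_a$. By (1), for Lebesgue almost every $a$,

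$$\iint u^2\pi_a(t)\pi_a(t+u)\,dt\,du=2v_m\iint\pi_a(t)\pi_a(t+u)\,dt\,du .$$

The integral of either side over $a$ is $2v_m\int r^m<\infty$. The identity may therefore be integrated against any bounded function of the configuration.

Fix a test function $H$ of $k$ variables, and write $m=2kl+s$ with $0\le s<2k$. Integrating against the product of $2l$ copies of $H$, on disjoint blocks of coordinates, gives

$$\int u^2B(u)^{2l}r(u)^s\,du=2v_m\int B(u)^{2l}r(u)^s\,du.\tag{8}$$

**Step 2: every $B$ vanishes.** Suppose $b=\sup|B|>0$. Since $B(0)=0$, there is an interval $(-u_1,u_1)$ on which $|B|\le b/2$. On some other interval, $|B|\ge3b/4$ and $r$ is bounded away from zero. As $l\to\infty$, the probability measure proportional to $B^{2l}r^s$ thus gives vanishing mass to $(-u_1,u_1)$.

By (8), $\liminf2v_m\ge u_1^2$ along the given values of $m$. This contradicts (6). Hence $B\equiv0$ for every test function, and (7) shows that

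$$\prod_j\varphi_u(\xi_j)=\prod_j\varphi_0(\xi_j)\quad\text{whenever } r(u)>0\text{ and }\sum_j\xi_j=0.\tag{9}$$

**Step 3: a functional equation.** Fix $u$ with $r(u)>0$. The cases $k=2,3$ of (9) show that, near zero, $\varphi_u/\varphi_0$ is a continuous multiplicative function of modulus one. It therefore equals $e^{-i\alpha(u)\xi}$ there, for some real $\alpha(u)$. Applying (9) to $(\xi,-\xi/l,\ldots,-\xi/l)$ with $l$ large gives $\varphi_u(\xi)=e^{-i\alpha(u)\xi}\varphi_0(\xi)$ for every $\xi$.

So $g_u/r(u)$ is a translate of $g_0/r(0)$. The translation is unique, and it is even and continuous in $u$ because $g_u$ is. With $a(u)=\alpha(u)+u/2$ and $c(u)=r(u)/r(0)$,

$$f(y)f(y+u)=c(u)f(y+a(u))^2\quad\text{for almost every }y.\tag{10}$$

Choose $u_0>0$ with $r>0$ on $[-u_0,u_0]$. Since $a(0)=0$ and $a(u)-a(-u)=u$, the set $J=a([-u_0,u_0])$ is a compact interval of positive length containing zero.

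**Step 4: the support.** Let $\Omega=\{f>0\}$. By (10), for each $a\in J$ the inequality $1_\Omega(y+a)\le1_\Omega(y)$ holds almost everywhere. All mollifications of $1_\Omega$ are consequently monotone in the same direction. Up to a null set, $\Omega$ is a half-line or the whole line.

In the first case an affine transformation, which preserves the hypothesis, gives $\Omega=(0,\infty)$. Then $r>0$ everywhere, and comparing supports in (10) gives $a(u)=0$ for $u>0$. Thus $f(y+u)=c(u)f(y)$ for almost every $y>0$. Integrating shows that the survival function satisfies $\bar F(y+u)=\bar F(y)\bar F(u)$. The distribution is exponential.

**Step 5: local integrability.** In the second case $\ell=\log f$ is finite almost everywhere, and

$$\ell(y)+\ell(y+u)=\log c(u)+2\ell(y+a(u)).\tag{11}$$

The set $\{\ell>K\}$ has Lebesgue measure at most $e^{-K}$. For a bounded interval $I$, put $E_K=\{y\in I:\ell(y)<-K\}$.

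Given $a\in J$, choose $|u|\le u_0$ with $a(u)=a$. By (11), almost every $y\in E_K$ satisfies either $\ell(y+u)>K/2$ or $2\ell(y+a)<C-K/2$. The first alternative holds on a set of measure at most $e^{-K/2}$. Averaging the second over $a\in J$ gives

$$|E_K|\le e^{-K/2}+\frac{|E_K|}{|J|}\,\big|\{z\in I+J:2\ell(z)<C-K/2\}\big| .$$

The last measure tends to zero as $K\to\infty$. Hence $|E_K|\le2e^{-K/2}$ for large $K$, and $\ell$ is locally integrable.

**Step 6: solution.** Let $\psi$ be the derivative of any mollification of $\ell$. By (11),

$$\psi(y)+\psi(y+u)=2\psi(y+a(u))\quad\text{for all }y.\tag{12}$$

Since $f$ is integrable, $\ell$ is not affine. So some such $\psi$ has $\psi'(y_0)\ne0$ at some $y_0$. Inverting $\psi$ near $y_0$ shows that $a$ is smooth near zero, with $a'(0)=1/2$.

Differentiating (12) twice at $u=0$ now gives $\psi''=b\psi'$ for every mollification, where $b=4a''(0)$. Therefore $\ell'''=b\ell''$ in the sense of distributions. If $b=0$, then $\ell$ is quadratic and $f$ is normal. Otherwise $\ell(y)=c_0+c_1y-c_2e^{by}$. Integrability forces $c_2>0$ and $c_1/b>0$, so $f$ is log-gamma. $\square$

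### 7.4 Proof of Theorem 4.1

The errors may be taken to have mean zero. By Theorem 2.1, it is enough to examine $E[W(X)]$ for designs of rank five. Each has a one-dimensional residual, given by the unique linear relation among its six rows. Errors are labelled below by their design points.

*Case 1: six distinct points, omitting 5, 6 or 7.* The residual is equivalent to $S$. For $i\le4$ the least squares error is $d_i=\varepsilon_i-S/4$. By exchangeability it has conditional mean zero. Its conditional variance is $3h(S)/4$, because

$$\sum_{i\le4}d_i^2=\tfrac14\sum_{i<j\le4}(\varepsilon_i-\varepsilon_j)^2 .$$

At the two observed points among 5, 6 and 7, $d_j=\varepsilon_j$. At the omitted point, the error is $d_4$ minus these two errors. Thus least squares is the Pitman estimate, and substitution in (5) gives

$$W(X)=\begin{cases}84h(S)+24\sigma^2,&\text{point 5 omitted},\\ 87h(S)+21\sigma^2,&\text{point 6 or 7 omitted}.\end{cases}\tag{13}$$

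Since $E[h(S)]=\sigma^2$, both expressions have mean $108\sigma^2$.

*Case 2: six distinct points, omitting 4.* The residual is equivalent to the sum of all six errors. By exchangeability, least squares is again the Pitman estimate. Now $E[d_i^2]=5\sigma^2/6$ for $i\le3$, and $E[d_4^2]=3\sigma^2/2$. The first term of (5) alone has mean $108\sigma^2$.

*Case 3: all other designs.* Call an observation *free* if its error does not enter the residual, and enters $(d_1,\ldots,d_4)$ with one coefficient $1$ and one coefficient $-1$. Such an error is independent of the residual and the other errors, taken jointly. It therefore adds at least $54\sigma^2$ to $W(X)$, and it suffices to find two free observations.

If the design has six distinct points and omits one of 1, 2, 3, then the other two of these are free.

Otherwise the design has five distinct points, and its residual is the difference of two replicates. By the rank condition, the two omitted points lie in different groups among $\{1,2,3\}$, $\{4\}$ and $\{5,6,7\}$.

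- If one of 5, 6, 7 is omitted, exactly three of points 1 to 4 are used. The remaining mean is estimated as minus the sum of these three. At least two of the three points are unreplicated, and they are free.
- Otherwise point 4 and one of 1, 2, 3 are omitted. Then $\eta_4$ is estimated from points 5, 6, 7, and all four unreplicated observations are free.

The three cases give $R_6^*=108\sigma^2$. Apply Algorithm 1 to the designs of Case 1, with points 1 to 4 as the first run. The two expressions in (13) differ by $3\{h(S)-\sigma^2\}$, so (3) equals $108\sigma^2-\frac32E|h(S)-\sigma^2|$.

The remaining step is Lukacs's argument [14]. If $\phi$ is the characteristic function of the errors, then

$$E\big[\{h(S)-\sigma^2\}e^{itS}\big]=\phi^2\big(\phi'^2-\phi\phi''-\sigma^2\phi^2\big)(t).$$

If $h(S)=\sigma^2$ almost surely, then $(\log\phi)''=-\sigma^2$ on the largest interval about zero where $\phi\ne0$. There $\phi(t)=e^{-\sigma^2t^2/2}$, and by continuity the interval is the whole line. So the improvement is strict for every non-normal distribution. For normal errors, Theorem 2.1 gives $\check R_6=R_6^*$. $\square$

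### 7.5 Proof of Theorem 4.2

Part 1 follows from Theorem 2.1, equation (2) and the table in Section 2.2.

For part 2, convexity of $v_m$ is not assumed, so the optimal fixed designs are found from its lower convex hull. Let $m_1$ be the first index with $v_{m_1}<\infty$. Given $m_k$, let $m_{k+1}$ minimize the slope $(v_m-v_{m_k})/(m-m_k)$ over $m>m_k$. The minimum exists because, by (6), these slopes are eventually negative and tend to zero. The successive minimal slopes are nondecreasing. Hence the line through two consecutive selected points lies on or below every point $(m,v_m)$.

Put $a=m_k$, $b=m_{k+1}$ and $n=(p-1)a+b$. Summing that supporting line over the $p$ treatments shows that

$$R_n^*=(p-1)v_a+v_b .$$

Apply Algorithm 1 with $a$ observations per treatment in the first run. The $p$ completions give all remaining observations to a single treatment. Put $D=V_a-E[V_b\mid\mathcal A_a]$, and let $D^{(1)},\ldots,D^{(p)}$ be independent copies. By (2) and (3),

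$$R_n^*-\check R_n\ge E\Big[\max_iD^{(i)}\Big]-E[D].$$

Since $p\ge2$, the right side is positive unless $D$ is almost surely constant.

Suppose adaptation helps for only finitely many $n$. Then, for all large $k$,

$$V_{m_k}-v_{m_k}=E[V_{m_{k+1}}-v_{m_{k+1}}\mid\mathcal A_{m_k}].$$

Iterating gives $E|V_{m_k}-v_{m_k}|\le2v_{m_l}$ for every $l>k$. By (6), $V_{m_k}$ is constant for all large $k$. Theorem 2.2 then shows that the distribution is exceptional. $\square$

### 7.6 Proof of Theorem 4.4

Let $\mu$ be the Fisher information and put $q=\sqrt f$. Then $q$ belongs to the Sobolev space $H^1$, $4\int q'^2=\mu$, and $q'=0$ almost everywhere on $\{q=0\}$. In particular $q$ is bounded and uniformly continuous, and $f\in H^1$. Section 7.1 therefore applies.

The correlation of two $H^1$ functions is twice continuously differentiable. So $r$, every $B$, and $\int e^{i\xi y}g_u(y)\,dy$ are $C^2$ in $u$. Two lemmas are needed.

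**Lemma 7.1.** *Under the assumptions of Theorem 4.4, some test function has $B''(0)\ne0$.*

*Proof.* Suppose not, and put $\chi(\xi)=\partial_u^2\varphi_u(\xi)|_{u=0}$. Since $\varphi_u$ is even in $u$, (7) gives

$$\sum_j\chi(\xi_j)\prod_{l\ne j}\varphi_0(\xi_l)=0\quad\text{whenever }\sum_j\xi_j=0 .$$

As in Step 3 of Section 7.3, $\chi/\varphi_0$ is continuous and additive near zero. The tuples $(\xi,-\xi/l,\ldots,-\xi/l)$ then give $\chi(\xi)=b\xi\varphi_0(\xi)$ for all $\xi$, with $b$ a complex constant.

Integration by parts gives

$$\partial_u^2\int e^{i\xi y}g_u(y)\,dy\,\Big|_{u=0}=-\int e^{i\xi y}\big(\tfrac14\xi^2f^2+f'^2\big)\,dy .$$

Inverting the Fourier transform and taking real parts,

$$\tfrac14(f^2)''-f'^2=b_0f^2+b_1(f^2)'$$

in the sense of distributions, with $b_0,b_1$ real.

On a component of $\{f>0\}$, put $\ell=\log f$. The equation shows that $(f^2)'=2f^2\ell'$ is locally absolutely continuous, and it reduces to $\ell''=2b_0+4b_1\ell'$. Solutions remain bounded at a finite endpoint, where $f$ would have to vanish. So the component is the whole line, and $f$ is normal or log-gamma. This is a contradiction. $\square$

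**Lemma 7.2.** *Let $v=v^{(n)}$ be random vectors with mean zero, bounded sixth moments and covariance matrices tending to $\Sigma$. Let $Y=x^Tv/\sqrt n+\varepsilon$, where $\varepsilon$ is independent of $v$ and has density $f$. Then*

$$nE\big\|E[v\mid Y]\big\|^2\to\mu\|\Sigma x\|^2 .$$

*Proof.* Expectations in this proof are over $v$. Put $t=x^Tv/\sqrt n$, $q_t(y)=q(y-t)$, $\bar q=Eq_t$ and $g=Eq_t^2$. Define

$$\rho=\sqrt n\,(q_t-\bar q),\qquad \omega=(q_t+\bar q)/\sqrt g,$$

with $\omega=0$ where $g=0$. Then $E\omega^2\le4$ for every $y$. Since $Ev=0$, the quantity in the lemma equals $\int\|E[v\rho\omega]\|^2dy$.

The remainder $\zeta=\sqrt n(q_t-q)+(x^Tv)q'$ has $L^2(dy)$ norm at most $|x^Tv|\kappa(t)$, where $\kappa$ is bounded and tends to zero at zero. Also $\rho+(x^Tv)q'=\zeta-E\zeta$. The sixth moment bound therefore gives

$$\int E\big[|v|^2\{\rho+(x^Tv)q'\}^2\big]\,dy\to0 .$$

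By the Cauchy–Schwarz inequality, $E[v\rho\omega]+q'E[vv^Tx\,\omega]\to0$ in $L^2(dy)$.

Where $q(y)>0$, boundedness and continuity of $q$ give $E(\omega-2)^2\to0$. Thus $E[vv^Tx\,\omega]\to2\Sigma x$ there, and this vector is bounded uniformly in $y$ and $n$. Dominated convergence gives the limit $4\|\Sigma x\|^2\int q'^2$. $\square$

Return to the theorem. Suppose $\check R_n=R_n^*$ along a sequence $n\to\infty$. Choose nonrandomized optimal fixed designs, with $n_i$ observations at $x_i\in\mathcal X$. Pass to a subsequence on which $n_i/n\to w_i$, and put $M=\sum_iw_ix_ix_i^T$.

By (2) and (6), applied to a basis in $\mathcal X$, $R_n^*=O(1/n)$. The Cramér–Rao inequality for the Pitman estimate gives $R_n^*\ge\operatorname{tr}\{L(\mu X^TX)^{-1}\}$. Hence $M$ is nonsingular. Label the points so that $x_1$ and $x_2$ are linearly independent and $w_1,w_2>0$.

**Step 1: a covariance matrix that separates two points.** Put $\lambda=-r''(0)/r(0)$, which is positive because $r''(0)=-\int f'^2$. Define

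$$\Sigma_\theta=\{2\lambda(M+\theta x_1x_1^T)\}^{-1}.$$

As $\theta\to\infty$, the vector $\Sigma_\theta x_1$ tends to zero, while $\Sigma_\theta x_2$ has a nonzero limit. So the rational function $\|\Sigma_\theta x_1\|^2-\|\Sigma_\theta x_2\|^2$ is not identically zero. It is therefore nonzero for all sufficiently small $\theta\ne0$.

Take the test function $H$ of Lemma 7.1, with $k$ variables. Fix a sufficiently small $\tau>0$, and put

$$\theta=-\frac{\tau w_1B''(0)}{k\lambda r(0)^k},\qquad \Sigma=\Sigma_\theta .$$

Write $\{x_1,x_2\}=\{x_-,x_+\}$, where $\|\Sigma x_-\|<\|\Sigma x_+\|$. Let the first run $X_0$ be the optimal design with one observation at $x_-$ removed. Below, $A$, $e$ and $Q_A$ refer to $X_0$.

Steps 2 to 4 show that $n\operatorname{Cov}(Q_A)$ is close to $\Sigma$ with positive probability.

**Step 2: a change of measure.** Group the observations at $x_1$ into as many disjoint blocks of size $k$ as possible. Let $G$ be the product of $1+\tau H$ over these blocks. It is a positive function of $A$. Let $\tilde P$ be the distribution of $(\varepsilon,u)\in\mathbb R^{n-1}\times\mathbb R^p$ with density proportional to

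$$G\prod_{j=1}^{n-1}f(\varepsilon_j)f\big(\varepsilon_j+x(j)^Tu\big).$$

Step 3 shows that this is integrable for large $n$. Under $\tilde P$, the distribution of $A$ is absolutely continuous with respect to its true distribution. Given $A$, the vectors $e$ and $e+u$ are independent with distribution $Q_A$.

**Step 3: the distribution of $u$.** Its density has a factor $(r^k+\tau B)(x_1^Tu)$ for each block, and a factor $r(x(j)^Tu)$ for each remaining observation.

For real $t\ne0$, the Cauchy–Schwarz inequality gives $r(t)<r(0)$. Also

$$r(t)\le2(\sup f)\,P(|\varepsilon_1|\ge|t|/2)\le C|t|^{-\delta}.$$

Together with $r''(0)<0$, these facts give $r(t)/r(0)\le(1+t^2)^{-c}$. Since $|B(t)|\le C\min(t^2,1)r(t)^k$, a bound of the same form holds for $r^k+\tau B$ when $\tau$ is small.

The density of $z=\sqrt n\,u$, divided by its value at zero, is consequently at most $(1+c|z|^2/n)^{-cn}$ for large $n$. This bound decreases in $n$. By Taylor expansion, the ratio converges pointwise to $\exp(-z^T\Sigma^{-1}z/4)$. Dominated convergence shows that $z$ tends to $N(0,2\Sigma)$ in total variation, with bounded sixth moments.

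**Step 4: asymptotic independence.** The vector $\varepsilon+X_0u/2$ has residual $A$. Given $u$, it splits into independent single observations and blocks. With $t=x(j)^Tu$, their densities are proportional to $g_t$ and to $(1+\tau H)g_t^{\otimes k}$, respectively.

The map $t\mapsto\sqrt{g_t}=q(\cdot-t/2)q(\cdot+t/2)$ is differentiable in $L^2$ at zero, with derivative zero. Each of these densities is therefore at Hellinger distance $o(|t|)$ from its value at $t=0$. For fixed $z$, the squared distances sum to $n\cdot o(1/n)$. So the conditional distributions of $A$ given $z$ and given $z=0$ approach each other in total variation.

Combining this with Step 3, the conditional distribution of $z$ given $A$ tends to $N(0,2\Sigma)$ in total variation, in $\tilde P$-probability. The moment bound then gives

$$n\operatorname{Cov}(Q_A)=\tfrac12\tilde E[zz^T\mid A]\to\Sigma$$

in $\tilde P$-probability. By Jensen's inequality, the sixth absolute central moment of $Q_A$ is at most $n^{-3}\tilde E[|z|^6\mid A]$.

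Hence there are sets $F_n$ of residuals, with $\tilde P(A\in F_n)\ge1/2$ for large $n$, on which two properties hold uniformly. First, $n\operatorname{Cov}(Q_A)\to\Sigma$. Second, the sixth absolute central moment is at most $Cn^{-3}$. By absolute continuity, $F_n$ has positive probability under the true distribution.

**Step 5: the last observation.** For large $n$ the first run has at least $m_0$ replicates at each point of a basis, so $E[W(X_0)]<\infty$. Let $X_\pm$ be its completions by $x_\pm$. The residual of $X_\pm$ is equivalent to $(A,\varepsilon_n-x_\pm^Te)$, and its least squares error differs from $e$ by a function of that residual.

Put $v=-\sqrt n\,(e-E[e\mid A])$ and $Y_\pm=x_\pm^Tv/\sqrt n+\varepsilon_n$. The conditional variance decomposition gives

$$W(X_0)-E[W(X_\pm)\mid A]=n^{-1}E\Big[\big\|E[v\mid A,Y_\pm]\big\|^2\,\Big|\,A\Big].$$

Lemma 7.2 applies along every sequence of residuals in $F_n$. Uniformly on $F_n$, the right side is therefore $n^{-2}\{\mu\|\Sigma x_\pm\|^2+o(1)\}$.

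So, for large $n$, the completion $X_+$ is conditionally strictly better than the optimal fixed design $X_-$ with positive probability. By (3), $\check R_n<R_n^*$. This contradicts the choice of the sequence. $\square$
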